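# FOURTH-ORDER APPROXIMATION OF POLYCONVEX ENVELOPES BY SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semidefinite program that approximates the polyconvex envelope $f^{pc}$ of $f:\mathbb R^{n\times m}\to\mathbb R$ from the values of $f$ on a lattice of spacing $d$ is analyzed. It has a bounded number of unknowns per node. If $f\in C^{3,1}_{loc}$ grows with an exponent $p>\min\{n,m\}$, it yields $f^{pc}$ with error $O(d^4)$ and $Df^{pc}$ with error $O(d^2)$. This doubles the best orders proved by Bartels for his linear program. Both orders are optimal in this class for methods based on lattice values. For $nm\ge4$, no fixed semidefinite certificate of cellwise non-negativity has worst-case order above four. Higher orders are proved for generic smoother densities with the same growth. For asymptotically homogeneous densities with corresponding derivative bounds, every $p>0$ is treated at the cost of a logarithmic factor in the number of unknowns.

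## 1. Introduction

Microstructure in elastic crystals is described in [BJ] by problems of the form

$$(M)\qquad\text{Minimize}\quad\int_\Omega f(\nabla u)\,dx\quad\text{among }u\in W^{1,p}(\Omega;\mathbb R^m)\text{ with given boundary values},$$

where $\Omega\subset\mathbb R^n$ and $f$ has several wells. The macroscopic behavior is governed by the quasiconvex envelope of $f$, which is seldom known. The polyconvex envelope $f^{pc}$ bounds it from below [B, Da], and $Df^{pc}$ is the associated stress.

Bartels [Ba, Theorem A] approximates $f^{pc}(F)$ by a linear program with one weight per node of a lattice of spacing $d$. For $f\in C^{1,\alpha}_{loc}$ and $p\ge\min\{n,m\}$, and under an a posteriori condition on the size of the lattice, he proves the order $d^{1+\alpha}$. If also $f^{pc}\in C^{1,\alpha}_{loc}$, the stress converges with order $d^\alpha$. The constants involve $f$ on a ball of unspecified radius. Another pointwise method is proposed in [EBG]. For isotropic $f$, the lattice method is transferred to signed singular values in [NPPW], which lowers the dimension but does not raise the order. For polynomial $f$, the hierarchy of [Las] is used in [FHKMW], where accuracy is gained by increasing the degree of the certificates. We know of no convex program with a bounded number of unknowns per node for which a worst-case order above two has been proved.

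Interpolating $f$ to higher order is easy. The difficulty is that the envelope of the interpolant involves non-negativity of polynomials on cubes, which in general has no semidefinite description [S]. Our main observation is that a cubic polynomial which is non-negative on a fixed multiple of a cube has an exact and small certificate on the cube itself. This gives order four without any non-degeneracy assumption. For $f\in C^{3,1}_{loc}$ and $p>\min\{n,m\}$, the number of unknowns that guarantees accuracy $\varepsilon$ drops from $O(\varepsilon^{-nm/2})$ to $O(\varepsilon^{-nm/4})$. Moreover, the radii are explicit and no regularity of $f^{pc}$ is assumed.

The control of third derivatives of a non-negative function through its Hessian goes back to Fefferman and Phong [FP]. Local minima of cubics are related to semidefinite programming in [AZ]. High-order approximation by sums of squares near non-degenerate minima is used in [RMB]. Our stress estimate employs the translation of measures from [BKK]. The genericity statement rests on [La, DL], and the order barrier on [BKT].

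Section 2 defines the scheme and states the results. After the preparations of Section 3, the error estimates are proved in Section 4. Section 5 concerns their optimality and Section 6 treats arbitrary growth exponents. The constants have not been optimized, and no computations are reported.

## 2. Approximation Scheme and Main Results

Set $N=nm$ and $\mu=\min\{n,m\}$. We identify $\mathbb R^{n\times m}$ with $\mathbb R^N$ and write $\omega_r=[-r,r]^N$. The density $f$ is always continuous, with

$$f(A)\ge c_f|A|^p-c_f'\qquad(c_f>0,\ c_f'\ge0,\ p>0).\tag{2.1}$$

Let $T(A)\in\mathbb R^\tau$ list the minors of $A$, and let $c_T$ satisfy $|T(A)|\le c_T|A|_\infty^\mu$ for $|A|_\infty\ge1$. The space of polyaffine functions $\ell=\lambda_0+\lambda\cdot T$ is denoted by $\mathcal P$, and that of polynomials of total degree at most $k$ by $\mathbb P_k$.

For $s=j+\alpha$ with $j\in\mathbb N_0$ and $0<\alpha\le1$, we abbreviate $C^{j,\alpha}_{loc}$ by $\mathcal C^s$. The $\alpha$-Hölder constant of $D^jf$ on $U$ is $|f|_{s,U}$. Thus [Ba] treats $1\le s\le2$, and $\mathcal C^4=C^{3,1}_{loc}$. We put

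$$\sigma=\min\{s,2\},\qquad s'=s-s/\sigma=\min\{s-1,s/2\}.$$

Fix an integer $k\ge\max\{3,\mu\}$. The cube $\omega_{1/2}$ is the set where the $2N$ functions

$$b_{\pm i}(x)=\frac{1\pm2x_i}{2N},\qquad i=1,\dots,N,$$

are non-negative. For $I=(\iota_1,\dots,\iota_{k-2})$ let $b_I=b_{\iota_1}\cdots b_{\iota_{k-2}}$, and define

$$\Sigma_k=\Big\{\sum_Ib_Iq_I:\ q_I\in\mathbb P_2,\ q_I\ge0\text{ on }\mathbb R^N\Big\}\subset\mathbb P_k.$$

Let $\Pi$ be Lagrange interpolation onto $\mathbb P_k$ at the points $x\in\mathbb N_0^N$ with $\sum x_i\le k$, and set $\Pi_{A,h}g=\Pi[g(A+h\,\cdot)]$. For $r\in d\mathbb N$, $\mathcal N_{d,r}=d\mathbb Z^N\cap\omega_r$, and $|F|_\infty<r$, our approximation is

$$f^k_{d,r}(F)=\max\big\{\ell(F):\ \ell\in\mathcal P,\ \ \Pi_{A,d}(f-\ell)\in\Sigma_k\ \text{ for all }A\in\mathcal N_{d,r}\big\}.\tag{2.2}$$

It uses only lattice values of $f$, and it is polyconvex in $F$ as a supremum of polyaffine functions. We write $\ell^F_{d,r}=\lambda_0+\lambda\cdot T$ for any maximizer. For comparison, the dual of Bartels's program has the constraints $(f-\ell)(A)\ge0$.

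Non-negative quadratics correspond to positive semidefinite matrices of order $N+1$. Hence (2.2) is a semidefinite program, in which different nodes are coupled only through the $\tau+1$ coefficients of $\ell$. With $k=3$, a node carries eight $5\times5$ blocks if $n=m=2$, and eighteen $10\times10$ blocks if $n=m=3$.

The radius $r$ is subject to one of two conditions. The first is a priori, and the second is the a posteriori condition of [Ba].

**(R1)** $p>\mu$ and $r\ge2\rho_0$, where
$$\rho_0=\max\Big\{|F|_\infty+1,\ \big(2M(2N)^\mu/c_f\big)^{1/(p-\mu)}\Big\}$$
and $M$ is the maximum of $f+c_f'$ over the vertices of $F+\omega_1$.

**(R2)** $p\ge\mu$, $r\ge\max\{1,2|F|_\infty\}$, and
$$c_T\mu|\lambda|\le pc_fr^{p-\mu},\qquad\lambda_0+c_T|\lambda|r^\mu\le c_fr^p-c_f'.$$

Let $R=\max\{12N^{5/2},k\}$ and $r'=r+Rd+1$, and set

$$L=|f|_{s,\omega_{r'}}\quad\text{if }\mu\le3,\qquad L=|f|_{s,\omega_{r'}}+r^{-4}\operatorname{osc}_{\omega_{r'}}f\quad\text{if }\mu\ge4.$$

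Since $f^{pc}$ is separately convex, it has one-sided partial derivatives. Where it is not differentiable, $Df^{pc}(F)$ means any matrix formed from them.

**Theorem A.** *(i) Let $1\le s\le4$, $f\in\mathcal C^s$, and $d\le1$, and assume (R1) or (R2). Then*

$$|f^k_{d,r}(F)-f^{pc}(F)|\le c_1d^sL,$$

$$|D\ell^F_{d,r}(F)-Df^{pc}(F)|\le c_2d^{s'}\big(L+|f|_{\sigma,\omega_{r'}}\big),$$

*with $c_1,c_2$ determined by $n$, $m$, and $k$.*

*(ii) Let $4<s\le k+1$, $f\in\mathcal C^s$, and $p>\mu$, and fix $F$. For Lebesgue almost every $w$ in the finite-dimensional space $\mathcal W=e^{-|\cdot|^2}\mathbb P_{2\tau+2}$, the following holds. If $r$ is fixed and satisfies (R1) for $f+w$, then the two errors for $f+w$ are $O(d^s)$ and $O(d^{s/2})$ as $d\to0$.*

For $s\le2$, part (i) gives the orders of [Ba]. For $s=4$ it gives $d^4$ and $d^2$. The next result shows the sharpness of these orders and explains the threshold $s=4$.

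**Theorem B.** *(i) Let $N\ge2$ and $s>1$. For each $d\le1$ there are $f_0,f_+,f_-$ that agree on $d\mathbb Z^N$ and satisfy*

$$f_0^{pc}(0)-f_\pm^{pc}(0)\ge d^s/2,\qquad|Df_+^{pc}(0)-Df_-^{pc}(0)|\ge d^{s'}.$$

*Uniformly in $d$, they are bounded in $\mathcal C^s$ on compact sets and satisfy (2.1) with some $p>\mu$.*

*(ii) Let $\Sigma$ be a finite-dimensional convex cone of polynomials that are non-negative on $\omega_{1/2}$. For polynomial $f$ put*

$$f^\Sigma_{d,r}(F)=\sup\{\ell(F):\ell\in\mathcal P,\ (f-\ell)(A+d\,\cdot)\in\Sigma\text{ for all }A\in\mathcal N_{d,r}\}.$$

*If $\Sigma$ is polyhedral and $f=|\cdot|^2$, then for every $d$ there is $F\in\omega_{d/2}$ with $f^\Sigma_{d,r}(F)\le f^{pc}(F)-\kappa d^2$.*

*If $N\ge4$ and $\Sigma$ is a spectrahedral shadow, that is, a projection of the solution set of a linear matrix inequality, then for every $d\le1$ there is a quartic $f\ge\kappa|\cdot|^4$, with coefficients bounded independently of $d$, such that*

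$$f^\Sigma_{d,r}(0)\le f^{pc}(0)-\kappa d^4.$$

*In both cases $\kappa>0$ is independent of $d$ and $r$.*

Theorem A, like the theorem of [Ba], excludes densities of quadratic growth on $\mathbb R^{3\times3}$. Given information at infinity, the restriction on $p$ can be dropped. Write $\langle A\rangle=\max\{1,|A|_\infty\}$.

**Theorem C.** *Let $p>0$, $1\le s\le4$, and $f\in\mathcal C^s$. Assume that there are $C,\gamma>0$ and a continuous, positively $p$-homogeneous function $f_\infty$ such that, for all $A$ and $t\in\{s,\sigma\}$,*

$$|f(A)-f_\infty(A)|\le C\langle A\rangle^{p-\gamma},\qquad|f|_{t,A+\omega_{\langle A\rangle/2}}\le C\langle A\rangle^{p-t}.\tag{2.3}$$

*The graded version of (2.2) defined in Section 6 has $O(d^{-N}|\log d|)$ unknowns. For every $F$ it approximates $f^{pc}(F)$ and $Df^{pc}(F)$ with errors $O(d^s)$ and $O(d^{s'})$ as $d\to0$.*

## 3. Preliminaries

We denote the Euclidean norm by $|\cdot|$, the canonical basis by $E_1,\dots,E_N$, and the supremum norm on $\omega_R$ by $\|\cdot\|$. Constants $c,c',c''$ depend only on $n,m,k$. Constants $C$ may depend on the fixed data, but not on $d$. The interpolation points lie in $\omega_R$, so $\|\Pi g\|\le c\|g\|$.

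Elements of $\mathcal P$ are affine in each variable and have degree at most $\mu\le k$. The space $\mathcal P$ is invariant under translations and dilations, and it contains the homogeneous parts of its elements.

A finitely supported probability measure $\nu$ is *admissible for $F$* if $\int\ell\,d\nu=\ell(F)$ for all $\ell\in\mathcal P$. Its translate by $H$ is then admissible for $F+H$. Jensen's inequality gives $f^{pc}(F)\le\int f\,d\nu$. Also, if $\ell\in\mathcal P$ and $\ell\le f$ on $\mathbb R^N$, then $\ell\le f^{pc}$.

The first lemma is a standard duality statement.

**Lemma 3.1.** *For $\rho>|F|_\infty$,*

$$f^{pc}_\rho(F):=\min\Big\{\int f\,d\nu:\nu\text{ admissible for }F,\ \operatorname{supp}\nu\subset\omega_\rho\Big\}=\max\{\ell(F):\ell\in\mathcal P,\ \ell\le f\text{ on }\omega_\rho\}.$$

*Some minimizer has at most $\tau+1$ atoms.*

*Proof.* The convex hull $K$ of $\{(T(A),f(A)):A\in\omega_\rho\}$ is compact, so the minimum $V$ exists. Every $\ell$ on the right has $\ell(F)\le V$. For $v<V$, strictly separate $(T(F),v)$ from $K$. Since $(T(F),V)\in K$, the hyperplane is not vertical, and it defines $\ell\le f$ on $\omega_\rho$ with $\ell(F)>v$.

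The values of $\ell$ at the vertices of $\omega_\rho$ determine $\ell$, and $\ell(F)$ is a convex combination of them with fixed positive weights. These values are bounded above. Thus maximizing sequences are bounded and the maximum exists.

For a maximizer $\ell$, an admissible measure on $\omega_\rho$ is minimal exactly if it is carried by $\{f=\ell\}$. Carathéodory's theorem in $\mathbb R^\tau$ gives the last assertion. □

We speak of *optimal measures* and *optimal minorants* on $\omega_\rho$.

**Lemma 3.2.** *Let $\ell\in\mathcal P$ satisfy $\ell(F)\ge0$, and $\ell\le M$ at the vertices of $F+\omega_t$. Then*

$$\ell(F+H)=\sum_{J\subset\{1,\dots,N\},\ |J|\le\mu}a_J\prod_{i\in J}H_i\qquad\text{with }|a_J|\le2Mt^{-|J|}.$$

*Proof.* The mean of $\ell$ over the vertices is $\ell(F)\ge0$, so the mean of $|\ell|$ is at most $2M$. The number $t^{|J|}a_J$ is the mean of $\ell(F+te)\prod_{i\in J}e_i$ over $e\in\{-1,1\}^N$. □

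With $v_{\pm i}=\pm\frac N2E_i$, direct calculation shows

$$\sum_\iota b_\iota=1,\qquad\sum_\iota b_\iota(x)v_\iota=x,\qquad\sum_\iota b_\iota(x)|x-v_\iota|^2=\frac{N^2}4-|x|^2.\tag{3.1}$$

**Lemma 3.3.** *The set $\Sigma_k$ is a closed convex cone containing $\Sigma_3$, and its elements are non-negative on $\omega_{1/2}$. There is $c_\Sigma=c_\Sigma(N,k)$ such that*

$$P+a\in\Sigma_k\qquad\text{for all }P\in\mathbb P_k\text{ and }a\ge c_\Sigma\|P\|.\tag{3.2}$$

*Proof.* Every term $b_Iq_I$ is non-negative on $\omega_{1/2}$. A bound for the sum therefore bounds each $q_I$, which proves closedness. Multiplication by $(\sum b_\iota)^{k-3}=1$ gives $\Sigma_3\subset\Sigma_k$.

The $b_I$ span $\mathbb P_{k-2}$ and sum to one. Hence the linear map $(q_I)\mapsto\sum b_Iq_I$ is onto $\mathbb P_k$, and so it is open. Taking all $q_I=1+|x|^2$ shows that $1+|x|^2$ is interior to $\Sigma_k$. By (3.1) we may add $N^2/4-|x|^2\in\Sigma_k$. Thus a positive constant is an interior point, which implies (3.2). □

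By (3.2), sufficiently negative constants are feasible in (2.2). Every feasible $\ell$ satisfies $\ell\le f$ at the nodes, since $0$ is an interpolation point. As in Lemma 3.1, the maximum in (2.2) is therefore attained.

## 4. Proof of Theorem A

We begin with the certificate for cubic polynomials, which is responsible for the order four.

**Proposition 4.1.** *If $g\in\mathbb P_3$ is non-negative on $\{|x|\le12N^{5/2}\}$, then $g\in\Sigma_3$.*

*Proof. Step 1: creating a zero.* Let $\kappa\ge0$ be maximal such that

$$\tilde g=g-\kappa(N^2/4-|x|^2)$$

is non-negative for $|x|\le N/2$. By maximality, $\tilde g(x_0)=0$ for some $|x_0|\le N/2$. In view of (3.1) it suffices to prove $\tilde g\in\Sigma_3$.

For $|x|\ge N/2$ we have $\tilde g\ge g$. Hence $\tilde g(x_0+y)\ge0$ for $|y|\le R_0:=11N^{5/2}$. It follows that

$$\tilde g(x_0+y)=q(y)+\psi(y)$$

with a quadratic form $q\ge0$ and a cubic form $\psi$. Evaluation at $\pm R_0y/|y|$ gives

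$$|\psi(y)|\le q(y)|y|/R_0\qquad\text{for all }y\in\mathbb R^N.\tag{4.1}$$

*Step 2: the coefficients of $\psi$.* Choose orthonormal coordinates in which

$$q(y)=\sum_i\beta_iy_i^2,\quad\beta_1\ge\dots\ge\beta_N\ge0,\qquad\psi(y)=\sum_{i\le j\le l}\psi_{ijl}\,y_iy_jy_l.$$

We claim that

$$|\psi_{ijl}|\le11\sqrt{\beta_i\beta_j}/R_0.\tag{4.2}$$

Inequality (4.1) persists when the same positive number is added to all $\beta_i$. By passing to the limit, it suffices to prove (4.2) when $\beta_N>0$.

If a cubic form $\phi$ satisfies $|\phi|\le M$ on $[-1,1]^N$, its coefficients are at most $2M$ in modulus. Indeed, the coefficient of $u_1^3$ is $\phi(E_1)$. That of $u_1^2u_2$ is $\frac12[\phi(E_2+E_1)+\phi(E_2-E_1)]-\phi(E_2)$. That of $u_1u_2u_3$ is the mean of $u_1u_2u_3\phi(u)$ over the vertices.

Fix $i\le j\le l$ and let $a=\sqrt{\beta_j/\beta_i}\le1$. In $\psi$, set all variables other than $y_i,y_j,y_l$ to zero, substitute $y_i=au_i$, and leave the remaining variables unscaled. The coefficient of $u_iu_ju_l$ becomes $a\psi_{ijl}$; this also holds for $i=j$, since then $a=1$. For $|u|_\infty\le1$ we have $q(y)\le3\beta_j$ and $|y|\le\sqrt3$. Thus (4.1) yields $a|\psi_{ijl}|\le6\sqrt3\,\beta_j/R_0$, which proves (4.2).

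*Step 3: the certificate.* In the same coordinates put

$$\Psi(y;z)=\sum_{i\le j\le l}\psi_{ijl}\,y_iy_jz_l.$$

By (4.2) and the Cauchy–Schwarz inequality,

$$|\Psi(y;z)|\le\frac{11}{R_0}\Big(\sum_i\sqrt{\beta_i}\,|y_i|\Big)^2\sum_l|z_l|\le\frac{11N^{3/2}}{R_0}\,q(y)|z|=\frac{|z|}N\,q(y).$$

Since $|v_\iota-x_0|\le N$, the quadratics

$$q_\iota(x)=q(x-x_0)+\Psi(x-x_0;v_\iota-x_0)$$

are non-negative on $\mathbb R^N$. As $\Psi$ is linear in $z$, (3.1) gives

$$\sum_\iota b_\iota(x)q_\iota(x)=q(x-x_0)+\Psi(x-x_0;x-x_0)=\tilde g(x).\qquad\square$$

We next compare a single constraint of (2.2) with the inequality $\ell\le f$.

**Lemma 4.1.** *Let $f\in\mathcal C^s$, $\ell\in\mathcal P$, $h>0$, and $U=A+\omega_{Rh}$. There is $c$ with the following properties.*

*(i) If $s\le k+1$ and $\Pi_{A,h}(f-\ell)\in\Sigma_k$, then $\ell\le f+ch^s|f|_{s,U}$ on $A+\omega_{h/2}$.*

*(ii) If $s\le4$ and $f-\ell\ge c\,(h^s|f|_{s,U}+h^4|\ell|_{4,U})$ on $U$, then $\Pi_{A,h}(f-\ell)\in\Sigma_k$.*

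*Proof.* Let $g=(f-\ell)(A+h\,\cdot)$. In case (i), $\Pi$ reproduces $\ell(A+h\,\cdot)$ and the Taylor polynomial of $f(A+h\,\cdot)$ of degree $\lceil s\rceil-1$. Hence $\|g-\Pi g\|\le ch^s|f|_{s,U}$. The claim follows because $\Pi g\ge0$ on $\omega_{1/2}$.

In case (ii), put $\eta=h^s|f|_{s,U}+h^4|\ell|_{4,U}$. Expand $f$ to degree $\lceil s\rceil-1$ and $\ell$ to degree three. This gives $g_3\in\mathbb P_3$ with $\|g-g_3\|\le c'\eta$. Since $\Pi g-g_3=\Pi(g-g_3)$, (3.2) provides $c''$ with

$$\Pi g-g_3+c''\eta\in\Sigma_k.$$

If $g\ge(c'+c'')\eta$ on $\omega_R$, then $g_3-c''\eta\ge0$ there. Proposition 4.1 shows $g_3-c''\eta\in\Sigma_3\subset\Sigma_k$. Adding the two inclusions proves (ii). □

The resulting estimates need no condition on $p$.

**Proposition 4.2.** *Let $f\in\mathcal C^s$, $d\le1$, $|F|_\infty\le r/2$, and $r_1=r+Rd$.*

*(i) If $s\le k+1$, then $\ell^F_{d,r}\le f+cd^s|f|_{s,\omega_{r'}}$ on $\omega_r$.*

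*(ii) If $s\le4$, then $f^k_{d,r}(F)\ge f^{pc}_{r_1}(F)-cd^sL$.*

*Proof.* The cubes $A+\omega_{d/2}$, $A\in\mathcal N_{d,r}$, cover $\omega_r$, so (i) follows from Lemma 4.1(i).

For (ii), let $\ell$ be an optimal minorant on $\omega_{r_1}$. If $\mu\le3$, then $|\ell|_{4,\omega_{r_1}}=0$. Otherwise, Lemma 3.2 applied to $\ell-\min_{\omega_{r_1}}f$ with $t=r_1/2$ gives

$$|\ell|_{4,\omega_{r_1}}\le c\,r_1^{-4}\operatorname{osc}_{\omega_{r_1}}f.$$

In both cases Lemma 4.1(ii) shows that $\ell-cd^sL$ is feasible in (2.2). □

**Proposition 4.3.** *(i) If $p>\mu$ and $\rho\ge\rho_0$, every optimal minorant on $\omega_\rho$ lies below $f$ on $\mathbb R^N$. In particular $f^{pc}_\rho(F)=f^{pc}(F)$. If in addition $f$ is differentiable, then $f^{pc}$ is differentiable at $F$.*

*(ii) Under (R2), $\ell^F_{d,r}\le f$ outside $\omega_r$.*

*Proof.* (i) Let $\ell$ be an optimal minorant, and apply Lemma 3.2 to $\ell+c_f'$ with $t=1$. For $|A|_\infty\ge\rho_0$ we obtain

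$$\ell(A)+c_f'\le2M\Big(1+\sum_i|A_i-F_i|\Big)^\mu\le2M(2N)^\mu|A|_\infty^\mu\le c_f|A|^p.$$

Thus $\ell\le f$ everywhere, and $f^{pc}_\rho(F)=\ell(F)\le f^{pc}(F)\le f^{pc}_\rho(F)$. For an optimal measure $\nu$,

$$\ell(F+H)\le f^{pc}(F+H)\le\int f(A+H)\,d\nu(A),$$

with equality at $H=0$. This implies differentiability.

(ii) We argue as in [Ba]. For $t=|A|_\infty\ge r$,

$$\ell^F_{d,r}(A)-f(A)\le\lambda_0+c_T|\lambda|t^\mu-c_ft^p+c_f'.$$

By (R2), the right-hand side is non-increasing for $t\ge r$ and non-positive at $t=r$. □

The stress is controlled by translating a nearly optimal measure.

**Lemma 4.2.** *Let $\nu$ be admissible for $F$ and supported in $\omega_\rho$. Let $\ell\in\mathcal P$ satisfy $\ell\le f$ on $\omega_{\rho+1}$, and suppose $\int f\,d\nu\le\min\{\ell(F),f^{pc}(F)\}+\delta$. Then, for $0<t\le1$ and all $i$,*

$$t\,|\partial_i\ell(F)-\partial_if^{pc}(F)|\le2\delta+\int\big[f(A+tE_i)-2f(A)+f(A-tE_i)\big]\,d\nu(A).$$

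*Proof.* Put $u(t)=\int f(A+tE_i)\,d\nu(A)$. Admissibility of the translated measures and separate convexity of $f^{pc}$ give

$$u(\pm t)\ge\ell(F)\pm t\,\partial_i\ell(F),\qquad u(\mp t)\ge f^{pc}(F\mp tE_i)\ge f^{pc}(F)\mp t\,\partial_if^{pc}(F).$$

Add these inequalities and use $\ell(F)+f^{pc}(F)\ge2u(0)-2\delta$. □

We turn to orders above four. Call $f$ *non-degenerate at $F$ on $\omega_\rho$* if some optimal minorant $\ell$ has a finite contact set $Z=\{A\in\omega_\rho:f(A)=\ell(A)\}$ and, for some $\kappa>0$,

$$f-\ell\ge\kappa\operatorname{dist}(\cdot,Z)^2\quad\text{on }\omega_\rho.$$

We use the following theorem of Drusvyatskiy and Lewis [DL, Theorem 3.3], which is based on [La]: *for a convex function $\Phi$ from a finite-dimensional space to $\mathbb R\cup\{+\infty\}$, the union of the relative boundaries of the subdifferentials $\partial\Phi(y)$ is a Lebesgue null set.*

**Proposition 4.4.** *Let $\rho>|F|_\infty$. For almost every $w\in\mathcal W$, the density $f+w$ is non-degenerate at $F$ on $\omega_\rho$.*

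*Proof.* Each admissible $\nu$ on $\omega_\rho$ defines $y_\nu\in\mathcal W^*$ by $y_\nu(w)=\int w\,d\nu$. The function

$$\Phi(y)=\inf\Big\{\int f\,d\nu:y_\nu=y\Big\}$$

is convex and bounded below. Let $-w$ lie outside the null set of the quoted theorem. Let $\nu$ be an optimal measure for $f+w$ whose support $Z$ has at most $\tau+1$ points. Then $\Phi(y_\nu)=\int f\,d\nu$. Consequently, for $w'\in\mathcal W$, the measure $\nu$ is optimal for $f+w'$ if and only if $-w'\in\partial\Phi(y_\nu)$.

The function

$$u(A)=e^{-|A|^2}\prod_{B\in Z}|A-B|^2$$

belongs to $\mathcal W$, is non-negative, and vanishes on $Z$. Hence $\nu$ is also optimal for $f+w+u$, that is, $-w-u\in\partial\Phi(y_\nu)$. Since $-w$ is in the relative interior of this set, $-w+tu\in\partial\Phi(y_\nu)$ for some $t>0$. Thus $\nu$ is optimal for $f+w-tu$.

An optimal minorant $\ell$ of $f+w-tu$ therefore satisfies $\ell(F)=\int(f+w)\,d\nu$ and $f+w-\ell\ge tu$ on $\omega_\rho$. It is optimal for $f+w$, its contact set is $Z$, and the quadratic lower bound follows from the form of $u$. □

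**Proposition 4.5.** *Let $4<s\le k+1$ and $\rho\ge r+1$. If $f\in\mathcal C^s$ is non-degenerate at $F$ on $\omega_\rho$, then $f^k_{d,r}(F)\ge f^{pc}_\rho(F)-Cd^s$ for small $d$.*

*Proof.* Take $\ell$, $Z$, and $\kappa$ from the definition, and put $g=f-\ell$. Consider a node $A$ and let $t=\operatorname{dist}(A,Z)$. The gradient of $g$ vanishes at points of $Z$ interior to $\omega_\rho$, and the other points of $Z$ have distance at least one from $A$. Hence $|Dg(A)|\le Ct$, and

$$\|\Pi_{A,d}g-g(A)\|\le C(dt+d^2),\qquad g(A)\ge\kappa t^2.$$

By (3.2) there is $K$, independent of $A$ and $d$, such that $\Pi_{A,d}g\in\Sigma_k$ whenever $t\ge Kd$.

Suppose now that $t<Kd<1$. There is an interior point $B=A+dx_0\in Z$ with $|x_0|\le K$, and $\frac12D^2g(B)\ge\kappa\,\mathrm{Id}$. Evaluate the Taylor polynomial of $g$ at $B$, of degree $\lceil s\rceil-1$, at the point $A+dx$. With $y=x-x_0$ it takes the form

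$$P(x)=d^2\,y^\top\big(\tfrac12D^2g(B)+d\,e(x)\big)y.$$

Here $e$ is a symmetric matrix whose entries lie in a bounded subset of $\mathbb P_{k-2}$. Write $e=\sum_Ib_Ie_I$ with bounded constant symmetric matrices $e_I$. Since $\sum_I b_I=1$,

$$P=\sum_Ib_I\,d^2\,y^\top\big(\tfrac12D^2g(B)+d\,e_I\big)y,$$

and this belongs to $\Sigma_k$ for small $d$. Moreover $\|\Pi_{A,d}g-P\|\le Cd^s$, so (3.2) gives $\Pi_{A,d}g+Cd^s\in\Sigma_k$.

The two cases show that $\ell-Cd^s$ is feasible. □

*Proof of Theorem A.* (i) Let $\varepsilon=cd^sL$ with $c$ from Proposition 4.2, and put $\ell=\ell^F_{d,r}-\varepsilon$. Then

$$\ell\le f\ \text{ on }\omega_r,\qquad\ell(F)\ge f^{pc}_{r_1}(F)-2\varepsilon\ge f^{pc}(F)-2\varepsilon.$$

Under (R1), Proposition 4.3(i) gives $\ell(F)\le f_r^{pc}(F)=f^{pc}(F)$. Under (R2), Proposition 4.3(ii) gives $\ell\le f$ on $\mathbb R^N$, and again $\ell(F)\le f^{pc}(F)$. This proves the first estimate.

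Take $\rho=\rho_0$ under (R1) and $\rho=r_1$ under (R2), and let $\nu$ be optimal on $\omega_\rho$. Lemma 4.2 applies with $\delta=2\varepsilon$. Its integrand is at most $2|f|_{\sigma,\omega_{r'}}t^\sigma$. The choice $t=d^{s/\sigma}$ gives the second estimate.

(ii) By Proposition 4.4, for almost every $w$ the density $f+w$ is non-degenerate at $F$ on $\omega_\rho$ for all integers $\rho>|F|_\infty$. It satisfies (2.1) with a larger $c_f'$. Repeat the argument for (R1) with $\varepsilon=Cd^s$, using Proposition 4.5 in place of Proposition 4.2(ii). □

**Remark 4.1.** Multiwell densities $f=\min\{f_1,\dots,f_J\}$ with $f_j\in\mathcal C^s$ are in general only locally Lipschitz continuous. Impose the constraints of (2.2) for every $f_j$. Then Theorem A(i) holds with each seminorm of $f$ replaced by the largest of the corresponding seminorms of the $f_j$. Indeed, Lemma 4.1 applies to each $f_j$, and the second difference of $f$ at $A$ is at most that of any $f_j$ with $f_j(A)=f(A)$.

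## 5. Optimality of the Orders

The first part of Theorem B is proved by hiding wells between the nodes.

*Proof of Theorem B(i).* Choose smooth even functions $\chi_\pm:\mathbb R\to[0,1]$ with disjoint compact supports, such that $\chi_+=1$ on $[0,1]$ and $\chi_-=1$ on $[2,3]$. Choose a smooth $\zeta:\mathbb R\to[-1,1]$ with $\zeta=\pm1$ on $\operatorname{supp}\chi_\pm$. Fix an integer $j>\max\{s,\mu\}$, and put $t=d^{s/\sigma}$ and $\delta=t^{\sigma-1}/2=d^{s'}/2$. Define

$$f_0(A)=|A_2|^\sigma+\delta\,\zeta(A_1)A_2+(|A|^2-9)_+^j,$$

$$f_\pm(A)=f_0(A)-d^s\chi_\pm(A_1)\sin^2(\pi A_1/d).$$

These functions agree on the lattice and have the stated uniform bounds, with $p=2j$.

Distinguishing $|y|\le t$ from $|y|\ge t$ shows

$$2\delta|y|\le|y|^\sigma+d^s.\tag{5.1}$$

Hence $f_0\ge-d^s/2$, and so $f_0^{pc}(0)\ge-d^s/2$.

The affine functions $\ell_\pm(A)=-d^s\pm\delta A_2$ satisfy $\ell_\pm\le f_\pm$. For $A_1\in\operatorname{supp}\chi_\pm$ this follows from $\zeta(A_1)=\pm1$, and otherwise from (5.1).

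There are $a_\pm\in d(\mathbb Z+\frac12)\cap[0,3]$ with $\chi_\pm(a_\pm)=1$. At both $a_\pm E_1$ and $-a_\pm E_1$ the function $f_\pm$ equals $-d^s$. Separate convexity gives $f_\pm^{pc}(0)=-d^s=\ell_\pm(0)$. By Proposition 4.3(i) the envelopes are differentiable, so $Df^{pc}_\pm(0)=\pm\delta E_2$. □

A symmetric matrix $M$ is *copositive* if $z^\top Mz\ge0$ for all $z$ with non-negative entries. It is *strictly copositive* if the inequality is strict for all such $z\ne0$. Bodirsky, Kummer, and Thom [BKT] proved that *the cone of copositive matrices of order at least five is not a spectrahedral shadow*. Spectrahedral shadows are preserved by linear images, linear preimages, and finite intersections. By [GN] they are also preserved by taking closures.

*Proof of Theorem B(ii).* Only the constraint at the node $0$ is needed.

Let $\Sigma$ be polyhedral. The function

$$\phi(a)=\sup\{\ell(aE_1):\ell\in\mathcal P,\ |\cdot|^2-\ell\in\Sigma\}$$

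satisfies $\phi(a)\le a^2$ on $[-\frac12,\frac12]$. On this interval it is piecewise affine or identically $-\infty$. Thus $\phi(a)<a^2$ for some $a$. For $f=|\cdot|^2$ and $F=daE_1$, scaling gives $f^\Sigma_{d,r}(F)\le d^2\phi(a)$, whereas $f^{pc}(F)=d^2a^2$.

Now let $\Sigma$ be a spectrahedral shadow and $N\ge4$. For symmetric $M$ of order $N+1$ put

$$g_M(x)=z(x)^\top Mz(x),\qquad z(x)=(1,4x_1^2,\dots,4x_N^2).$$

The set

$$K=\{M:\ g_M-\ell\in\Sigma\text{ for some }\ell\in\mathcal P\text{ with }\ell(0)\ge0\}$$

is a spectrahedral shadow. For $M\in K$, average the inequality $g_M\ge\ell$ on $\omega_{1/2}$ over all sign changes of the coordinates. This gives $g_M\ge\ell(0)\ge0$ there. In other words, $z^\top Mz\ge0$ on $\{1\}\times[0,1]^N$.

Let $K'$ be the intersection of the images of $K$ under all simultaneous permutations of rows and columns. It is a spectrahedral shadow. Every non-zero vector with non-negative entries lies in $\{1\}\times[0,1]^N$ after scaling and permutation. Hence all elements of $K'$ are copositive.

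If $K$ contained all strictly copositive matrices, so would $K'$. The closure of $K'$ would then be the copositive cone of order $N+1\ge5$, contradicting [BKT]. We may therefore fix a strictly copositive $M\notin K$.

The quartic $f(A)=d^4g_M(A/d)$ has bounded coefficients for $d\le1$, and $f(A)\ge\kappa(d^4+|A|^4)$ with $\kappa=\kappa(M)>0$. In particular $f^{pc}(0)\ge\kappa d^4$. If $(f-\ell)(d\,\cdot)\in\Sigma$, then $g_M-d^{-4}\ell(d\,\cdot)\in\Sigma$, and $M\notin K$ forces $\ell(0)<0$. Thus $f^\Sigma_{d,r}(0)\le0$. □

**Remark 5.1.** The barrier applies to $\Sigma_k$ for every $k\ge4$, and to every fixed level of the hierarchy of [Las] used cell by cell. It says nothing about certificates whose size grows as $d\to0$.

## 6. Arbitrary Growth Exponents

Assume the hypotheses of Theorem C. Decrease $\gamma$ so that $\gamma\le|p-j|$ for every integer $j\ne p$. In particular $\gamma\le p$, so adding a constant to $f$ preserves (2.3). It also shifts the envelope and its approximation by that constant. We may thus assume

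$$C^{-1}\langle A\rangle^p\le f(A)\le C\langle A\rangle^p.\tag{6.1}$$

In this section the constants $C$ are independent of all radii.

**Proposition 6.1.** *Let $\rho$ be sufficiently large and let $\ell$ be an optimal minorant on $\omega_\rho$. The coefficients of its homogeneous part $\ell^{(j)}$ of degree $j$ are bounded by $C\min\{1,\rho^{p-j}\}$, and*

$$0\le f^{pc}_\rho(F)-f^{pc}(F)\le C\rho^{-\gamma/2}.$$

*Proof.* We have $0\le\ell(F)\le f(F)$. Lemma 3.2 with $t=1$ and with $t=\rho/2$ gives $|a_J|\le C\min\{1,\rho^{p-|J|}\}$. Expanding about the origin proves the first claim.

Put $\delta=\rho^{-\gamma/2}$ and $\tilde\ell=\sum_{j\le p}\ell^{(j)}\in\mathcal P$. For $j>p$ and $|A|_\infty\le\sqrt\rho$,

$$|\ell^{(j)}(A)|\le C(|A|_\infty/\rho)^{j-p}|A|^p\le C\delta|A|^p.$$

Hence $|\tilde\ell(F)-\ell(F)|\le C\delta$, and on $\omega_{\sqrt\rho}$ we have

$$f(A)-\tilde\ell(A)\ge-C\delta|A|^p.\tag{6.2}$$

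Set $\ell^{(p)}=0$ if $p\notin\{1,\dots,\mu\}$. For $|A|_\infty\ge\sqrt\rho$, the coefficient bounds and (2.3) give

$$\left|\frac{(f-\tilde\ell)(A)}{|A|^p}-\frac{(f_\infty-\ell^{(p)})(A)}{|A|^p}\right|\le C|A|^{-\gamma}\le C\delta.$$

The second quotient is constant along rays. Therefore (6.2) extends from $\partial\omega_{\sqrt\rho}$ to the exterior, with a larger $C$. By (6.1), $\tilde\ell\le(1+C\delta)f$ on $\mathbb R^N$. Consequently

$$f^{pc}(F)\ge\frac{\tilde\ell(F)}{1+C\delta}\ge f^{pc}_\rho(F)-C\delta.\qquad\square$$

The graded scheme is defined as follows. Let $1/d$ be an even integer with $d\le1/(4R)$, and let $r=2^J$ be the least power of two with $r\ge d^{-2s/\gamma}$. Maximize $\ell(F)$ over $\ell\in\mathcal P$ subject to $\Pi_{A,h}(f-\ell)\in\Sigma_k$ for all pairs $(A,h)$ with

$$h=2^id,\qquad A\in\mathcal N_{h,2^i},\qquad|A|_\infty\ge2^{i-1}\ \text{ if }i\ge1,\qquad i=0,\dots,J.$$

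There are $O(d^{-N}|\log d|)$ such pairs, and the cubes $A+\omega_{h/2}$ cover $\omega_r$. For small $d$ a maximizer $\ell_d$ exists, as in Section 3.

*Proof of Theorem C.* Each pair satisfies $h\le2d\langle A\rangle$. Hence $U=A+\omega_{Rh}$ lies in $A+\omega_{\langle A\rangle/2}\subset\omega_{2r}$. By (2.3) and (6.1),

$$h^s|f|_{s,U}\le Cd^s\langle A\rangle^p\le Cd^s\min_Uf.$$

Lemma 4.1(i) gives $\ell_d\le(1+C_0d^s)f$ on $\omega_r$ for some $C_0$ independent of $d$.

Conversely, let $\ell$ be an optimal minorant on $\omega_{2r}$. The coefficient bounds of Proposition 6.1 imply $|\ell|_{4,U}\le C\langle A\rangle^{p-4}$. Thus also $h^4|\ell|_{4,U}\le Cd^s\min_Uf$. For $0\le\delta\le1$ we have $f-(1-\delta)\ell\ge\delta f$ on $U$. By Lemma 4.1(ii), $(1-\delta)\ell$ is feasible for $\delta=C_1d^s$, if $C_1$ is large and $d$ is small. Altogether,

$$(1-C_1d^s)f^{pc}_{2r}(F)\le\ell_d(F)\le(1+C_0d^s)f^{pc}_r(F).$$

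Since $r^{-\gamma/2}\le d^s$, Proposition 6.1 proves the estimate for the value.

For the stress, apply Lemma 4.2 to $\ell_d/(1+C_0d^s)$ and an optimal measure $\nu$ on $\omega_{r/2}$. Its hypotheses hold with $\delta=Cd^s$. For $t=d^{s/\sigma}\le1/2$, (2.3) and (6.1) bound the integral in that lemma by

$$Ct^\sigma\int\langle A\rangle^{p-\sigma}\,d\nu\le Cd^s\int f\,d\nu\le Cd^sf(F).$$

The gradient of $\ell_d/(1+C_0d^s)$ at $F$ is therefore within $Cd^{s'}$ of $Df^{pc}(F)$. Removing the factor changes it by $O(d^s)$. □
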